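# Pricing and Capability Withholding for Generative AI

Claude

*Autonomous unpublished manuscript*

## Abstract

When generative AI developers release models in sequence and compete on per-prompt prices, the first-to-market can be left with no revenue. We show that this outcome depends on every model being offered for every use. In our game, $n$ firms with no serving costs each commit to a price and to the use-cases that their model supports. For arbitrary task performances and demand curves, every firm earns positive revenue in every pure subgame-perfect equilibrium. We then solve the game when performance is proportional across firms and the tasks share a demand curve from a class containing exponential, linear and logit demand. Without withholding, only the last firm earns revenue in such a market. With withholding, prices, shares and revenues are unique and follow a one-variable recursion, for any $n$ and any performance levels. The recursion has a universal limit. A firm with many followers serves about 43.1% of the use-cases still unserved, and the first mover's revenue per unit of performance is asymptotic to $C\,(3.2336\ldots)^{-n}$. The base is the critical constant of the partial theta function. Finally, with equal performance and a development cost $\gamma$, about $0.852\ln(1/\gamma)$ firms enter, provided there are enough candidates and none enters at zero profit.

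## 1 Introduction

A generative model serves many tasks at one price, and users can prompt it repeatedly until it succeeds. Mahmood (2024) observed that users will therefore compare models by price divided by success probability. In his two-firm release game, a follower whose relative performance is similar across tasks undercuts the leader on all of them. He concludes that an early developer needs an exceptional lead on some task, and leaves open what changes when firms also decide what to build and whether to build.

A lead that no future model can match is hard to secure. A developer does, however, control the *scope* of its product. It can leave out languages or modalities, limit the context length, or decline categories of requests. Each omitted use-case gives later firms something to sell at a high price. Since they too charge one price for everything, they must give up that margin in order to undercut.

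With one follower, this is the judo strategy of Gelman and Salop (1983). With many followers, each protects itself in the same way, may have a better model, and may attack any part of an earlier firm's scope. We ask whether an early developer survives such a sequence of releases, and how much it earns. Our findings are:

1. **Firms that can withhold capabilities are never shut out.** This holds for any number of firms and tasks, any performance matrix, and any continuous non-increasing demand curves (Theorem 1).

2. **For similar tasks, the game has an exact solution.** Under proportional performance and a common regular demand curve, all equilibria have the same prices, shares and revenues (Theorem 2).

3. **In these markets, the cost of moving early obeys a universal law.** For firms with many followers, consecutive releases differ by a factor approaching $3.2336$ in price-performance ratio and $1.840$ in revenue per unit of performance. Neither limit depends on the demand curve or on the rate of technical progress (Theorem 3).

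4. **In these markets, equally capable developers enter in logarithmic numbers.** We determine exactly who pays a given development cost, in equilibria without zero-profit entry (Theorem 4).

## 2 Related literature

**Pricing generative AI.** We take the user model, the revenue function and the sequential timing from Mahmood (2024). Later work studies token pricing (Bergemann et al., 2025), routing by a single provider (Mahmood, 2026), and the division of compute between training and serving in a duopoly (Qiu et al., 2026). Our focus is the joint choice of price and scope along an arbitrarily long sequence of releases.

**Commitments that soften competition.** Firms can relax price competition by separating their qualities (Shaked and Sutton, 1982) or by limiting capacity (Gelman and Salop, 1983). The closest work to ours is Cracau and Franz (2013). They extend judo economics to several capacity-limited entrants selling a homogeneous product, derive properties of the $N$-firm equilibrium, and give an algorithm to compute it. Thus neither the protective mechanism nor its use by several firms originates here. Our firms differ in performance and choose *which* use-cases to contest, so a follower can displace a predecessor selectively. To our knowledge, the guarantee for arbitrary performance matrices, the uniqueness theorem for this game, the universal limit and the entry law are new.

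**The partial theta function.** For constant demand and equal performance, our recursion is a rescaling of the polynomial iteration that Kostov and Shapiro (2013) used to solve the Hardy–Petrovitch–Hutchinson problem on real-rooted polynomials. They proved that it converges to a partial theta function. Our iterates are generally not polynomials and are perturbed at every step by a firm-specific demand curve. We prove convergence by a separate contraction argument.

## 3 Main model

### 3.1 Problem setup

**Tasks.** There are $T$ tasks, each a unit continuum of use-cases. Prices lie in $[0,\bar p]$. Task $t$ has a continuous, non-increasing demand function $D_t\ge0$. A firm that wins a fraction $y$ of task $t$ at price $p$ earns $y\,pD_t(p)$. The monopoly revenue is $M:=\max_p p\sum_tD_t(p)$, which we assume is positive.

**Firms.** We number the firms backwards, so that firm $k$ has $k-1$ followers. Firm $n$ releases first and firm $1$ releases last. A prompt to model $k$ succeeds on task $t$ with probability $V_{kt}\in(0,1]$. All parameters are common knowledge.

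**Scope.** After observing the earlier releases, firm $k$ commits to a price $p_k$ and a set of supported use-cases. Formally, the earlier scopes divide each task into finitely many *cells*, and the firm chooses what fraction of each cell to support. Its model cannot be used outside its scope.

### 3.2 User preference and equilibrium

The number of prompts until success is geometric, so solving an instance with model $k$ costs $p_k/V_{kt}$ in expectation. After all releases, each use-case goes to a supporting firm with the smallest such ratio.

An *equilibrium* consists of a rule for splitting ties, which may depend on the whole history, and a pure subgame-perfect equilibrium under that rule. Treating the rule as part of the solution follows Simon and Zame (1990). Our statements about every equilibrium therefore hold whichever rule is used. Requiring full scope, setting $n=2$ and awarding ties to the follower gives the game of Mahmood (2024).

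## 4 Pricing with withheld capabilities

We begin with no restriction on performance or demand. Let $K:=\max_{i,j,t}V_{it}/V_{jt}$.

**Theorem 1.** *An equilibrium exists. In every equilibrium, all $n$ firms earn positive revenue, and the first mover earns at least $(4K^3)^{1-2^n}M$. If $n=2$, it earns at least $M/(4\kappa)$, where $\kappa:=\max\{1,\max_tV_{1t}/V_{2t}\}$.*

The guarantee does not depend on the number of tasks, and it applies to a first mover whose model is worse than every later model on every task. The firm supports half of each task at a low price. Every follower then earns more than it could at any price low enough to take that half.

The bound deteriorates quickly with $n$, and we do not claim that it is tight. We next find the exact rate in the markets where shutout is otherwise certain.

## 5 Structural analysis under similar tasks

**Assumption 1.** Performance is proportional, $V_{kt}=v_kw_t$. Demand is $D_t=a_tD$, with $a_t>0$, $\sum_ta_t=1$ and $D(0)=1$.

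**Assumption 2.** The function $D$ is positive, and $pD(p)$ has a unique maximizer $p^\circ$. On $[0,p^\circ]$, $D$ is log-concave and $1/D$ is the sum of a power series in $p$ with nonnegative coefficients.

The levels $v_k$ are arbitrary, so later models may be much better than earlier ones. Assumption 2 covers exponential demand $e^{-bp}$, linear demand $1-bp$ with $\bar p<1/b$, logit demand and constant demand.

Under Assumption 1, users compare the *quotes* $p_k/v_k$. If full scope were compulsory, the last firm would undercut any positive lowest quote, and all other firms would earn nothing.

### 5.1 Pricing with any number of followers

Give task $t$ mass $a_t$. For $0\le x\le\bar x_k:=\bar p/v_k$, define $d_k(x):=D(v_kx)$ and $r_k(x):=xd_k(x)$. At quote $x$, firm $k$ earns $v_kr_k(x)$ per unit of mass won. Starting from $P_0\equiv1$, set

$$
\begin{gathered}
f_k:=r_kP_{k-1},\qquad x_k:=\arg\max f_k,\qquad R_k:=f_k(x_k),\qquad s_k:=P_{k-1}(x_k),\\
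F_k(x):=f_k(\min\{x,x_k\}),\qquad P_k:=1-F_k/R_k .
\end{gathered}\tag{1}
$$

Lemma 1 in the Appendix shows that $x_k$ is well defined.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $z_k:=\prod_{j=k+1}^n(1-s_j)$. In every equilibrium, firm $k$ finds mass $z_k$ unsupported, supports a fraction $s_k$ of it at price $v_kx_k$, and wins exactly those use-cases. Its revenue is $v_kz_kR_k$. From each release to the next, the quote at least doubles and the revenue per unit of performance, $z_kR_k$, strictly increases.*

The quantity $P_k(x)$ is the largest share that a first mover quoting $x$ can keep against $k$ followers. Its successor can earn $R_k$ per unit of mass left to it, or $F_k(x)$ by undercutting. Equation (1) balances these two options. The main work in the proof is to exclude all other behavior, including attacks by distant followers, partial undercutting, and threats by indifferent firms.

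When all $v_k=1$, the solution needs only that $D>0$ and that $pD(p)$ increases strictly up to a unique maximizer $p^\circ$. Relabel the price $p$ as $pD(p)/M$ below $p^\circ$ and as $p/p^\circ$ above it, and measure revenue in units of $M$. This preserves the order of prices and makes demand constant up to the monopoly price, so Theorem 2 applies with the following values.

| $k$ | $x_k$ | $s_k$ | $R_k$ | $R_{k-1}/R_k$ |
|---|---|---|---|---|
| 1 | 1 | 1 | 1 | |
| 2 | 1/2 | 1/2 | 1/4 | 4 |
| 3 | 1/6 | 4/9 | 2/27 | 3.375 |
| 4 | 0.0523 | 0.4338 | 0.0227 | 3.264 |

For example, three identical developers serve $4/9$, $5/18$ and $5/18$ of the market, in order of release. They earn $2/27$, $5/36$ and $5/18$ of the monopoly revenue.

The solution also carries information about markets that are not exactly proportional.

**Corollary 1.** *Fix a market satisfying Assumptions 1 and 2.*

1. *Along any sequence of performance matrices converging to $(v_kw_t)$, all equilibrium prices and revenues converge to those of Theorem 2.*
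2. *If the first mover's performance is replaced by any vector with $V_{nt}\ge v_nw_t$ for all $t$, then it earns at least $v_nR_n$ in every equilibrium.*

### 5.2 Pricing with many followers

The partial theta function is
$$\theta_q(y):=\sum_{j\ge0}(-1)^jq^{j(j-1)/2}y^j.$$

**Theorem 3.** *The equation*
$$q=\max_{0\le y\le0.9}y\,\theta_q(y)\tag{2}$$
*has exactly one solution $q\in(0,0.325]$, and the maximizer $y^*$ is unique. Put $s^*:=\theta_q(y^*)$. Fix the tasks, a demand curve and an infinite sequence $v_1,v_2,\dots$ satisfying Assumptions 1 and 2. Then there is $C>0$ such that, as $k\to\infty$,*
$$
R_k\sim Cq^k,\qquad s_k\to s^*,\qquad \frac{x_{k-1}}{x_k}\to\frac1q,\qquad \frac{(1-s_k)R_{k-1}}{R_k}\to\frac{1-s^*}{q}.
$$

Numerically, $1/q\approx3.2336$, $s^*\approx0.4310$ and $(1-s^*)/q\approx1.840$. The last ratio compares the revenues of consecutive firms per unit of performance.

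Demand and technical progress affect only the prefactor $C$. The first of $n$ firms therefore earns about $Cv_nq^n$, and withholds about 57% of what its model can do, even though serving those use-cases would be free.

The ratios $4,\,3.375,\,3.264,\dots$ in the table are the extremal ratios $m_i$ of Kostov and Shapiro (2013). Their Theorem 4 states that the reciprocal of $\lim m_i$ is the largest $q$ for which $\theta_q$ has only real zeros, namely $0.3092493\ldots$. Our proofs do not use this identification.

### 5.3 Deciding whether to build

Now let each firm either stay out or pay $\gamma>0$ to release a model. Let $m(\gamma)$ be the number of indices $k\ge1$ with $R_k>\gamma$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and all $v_k=1$. There is an equilibrium on whose path no firm enters at zero profit. In every such equilibrium, exactly the last $\min\{n,m(\gamma)\}$ firms enter, and they play as in Theorem 2. As $\gamma\to0$,*
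$$m(\gamma)=\frac{\ln(1/\gamma)}{\ln(1/q)}+O(1).$$

With compulsory full scope, at most one of these firms could make a profit. With withholding, the market sustains roughly one more developer each time the development cost falls by a factor of $3.23$.

## 6 Conclusion

An early developer that can commit to a limited scope earns revenue without any performance lead. For similar tasks and regular demand, we have determined what every firm in the release order supports, charges and earns. Capabilities then reach the market in geometric steps, even when the first firm could have supplied them all.

**Limitations.** Prices and scopes are set once, serving is free, and withholding is all-or-nothing on each use-case. We have not solved the game in which firms can also degrade performance partially. Outside the settings of Theorem 2 and Corollary 1, we have only the bound of Theorem 1. Whether the first mover always keeps a share that is singly exponential in $n$, for fixed $K$, remains open.

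**Societal impact.** In Theorem 2, every use-case is eventually served, but users with the withheld needs wait longer and face higher price-performance ratios. A rule requiring full release would have its own cost, since it would remove the revenue of every developer but the last.

## A Proofs

### Proof of Theorem 1

**Existence.** We use the standard argument of Harris (1985) and Börgers (1991). A *play* lists all moves and the final division of each cell. Plays form a compact set on which revenues are continuous. Include the performance matrix in the history $h$, and let $\Gamma_k(h)$ be the set of equilibrium plays when $k$ firms remain. The correspondence $\Gamma_0$, which only splits ties, is nonempty and has a closed graph.

Suppose the same is true of $\Gamma_{k-1}$. A play beginning with move $a$ lies in $\Gamma_k(h)$ exactly when it lies in $\Gamma_{k-1}(h,a)$ and pays firm $k$ at least
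$$\sup_{a'}\ \min_{\Gamma_{k-1}(h,a')}(\text{revenue of firm }k).$$
This threshold is lower semicontinuous in $h$, so $\Gamma_k$ has a closed graph. The best play for firm $k$ in the compact set $\bigcup_a\Gamma_{k-1}(h,a)$ meets the threshold, so $\Gamma_k(h)\neq\emptyset$.

**The general bound.** At history $h$, let $y_t(p)$ be the fraction of task $t$ on which no supporting firm charges less than $p$. Put $N_h(p):=p\sum_ty_t(p)D_t(p)$. This function is upper semicontinuous. Let $M(h)$ be its maximum.

A firm charging $p$ wins a use-case only if every firm supporting it charges at least $p/K$. Hence, for every history $h$ along a play and every firm, whether it moves before or after $h$,
$$\text{revenue at price }p\ \le\ KN_h(p/K)\ \le\ KM(h).\tag{3}$$

Let $\varepsilon_k:=(4K^3)^{1-2^k}$. We show by induction that firm $k$, moving at $h$, earns at least $\varepsilon_kM(h)$. Assume $M(h)>0$. Firm 1 can support everything at a price just below $1/K$ times a maximizer of $N_h$, so it earns at least $M(h)/K$.

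For $k\ge2$, let $\ell:=\varepsilon_{k-1}^2M(h)/(2K^2)$, and let $p_0>0$ be the least price with $N_h(p_0)\ge\ell$. Suppose firm $k$ supports half of every cell at a price $p'<p_0/K$. The next history has value at least $M(h)/2$, so firm $k-1$ earns at least $\varepsilon_{k-1}M(h)/2$. By (3), every subsequent history on the path has value at least $\varepsilon_{k-1}M(h)/(2K)$. By induction, every follower therefore earns at least $K\ell$.

A follower that wins a use-case supported by firm $k$ charges at most $Kp'<p_0$. By (3) it would earn less than $K\ell$, so there is no such follower. Firm $k$ also strictly beats its predecessors on the use-cases counted in $N_h(p_0)$. It thus earns at least $p'\ell/(2p_0)$. Letting $p'\uparrow p_0/K$ gives $\ell/(2K)=\varepsilon_kM(h)$.

Since the first mover earns positive revenue, (3) gives $M(h)>0$ along the whole path. Hence every firm earns positive revenue.

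**Two firms.** Let $p_0$ be the least price with $p_0\sum_tD_t(p_0)=M/2$. Let the leader support half of each task at a price $p'<p_0/\kappa$. The follower can earn $M/2$ from the other half. To win any use-case that the leader supports, it must charge less than $p_0$, and it then earns less than $M/2$. So the leader earns at least $p'M/(4p_0)$, which tends to $M/(4\kappa)$. ∎

### Properties of the recursion

**Lemma 1.** *Under Assumptions 1 and 2, the following hold for all $k\ge1$.*

1. *$f_k$ has a unique maximizer $x_k>0$ and increases strictly on $[0,x_k]$. Also, $f_k(x)/x$ is non-increasing and $f_k(x)\le F_k(x)\le x$.*
2. *$G_{k+1}:=f_{k+1}/F_k$ is non-increasing and less than $1$ on $(0,\bar x_{k+1}]$.*
3. *$x_{k+1}\le x_k/2$ and $x_{k+1}\le R_k$.*

*Proof.* Call a function *admissible* on an interval starting at $0$ if it equals a convergent series $1+c_1x+c_2x^2+\cdots$ with all $c_i\ge0$ and $c_2\ge c_1^2/2$. Products of admissible functions are admissible. By Assumption 2, $1/d_k$ is admissible on $[0,p^\circ/v_k]$, the inequality for $c_2$ being log-concavity at zero.

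We also prove inductively that $1/P_k$ is admissible on $[0,x_k)$. This is trivial for $k=0$, with $x_0=\infty$.

**Part 1.** The function $\varphi_k:=1/(d_kP_{k-1})=1+c_1x+\cdots$ is admissible on $I:=[0,p^\circ/v_k]\cap[0,x_{k-1})$. All maximizers of $f_k$ lie in $I$, because $r_k$ peaks at $p^\circ/v_k$ while $P_{k-1}$ is non-increasing and vanishes from $x_{k-1}$ on. On $I\setminus\{0\}$,
$$1/f_k=1/x+c_1+c_2x+\cdots$$
is strictly convex. This gives uniqueness and monotonicity, and the remaining claims follow from (1). It also gives $1/R_k\ge c_1+2\sqrt{c_2}$, so
$$\lambda_k:=c_1R_k\le\sqrt2-1.\tag{4}$$

**Admissibility.** Write $\lambda=\lambda_k$, $\alpha:=R_k/x_k$ and $\psi(u):=\varphi_k(x_ku)/\varphi_k(x_k)$. This series has nonnegative coefficients, with $\psi(1)=1$, $\psi(0)=\alpha$ and $\psi'(0)=\lambda$. Therefore
$$\psi(u)\le\alpha+\lambda u+(1-\alpha-\lambda)u^2\qquad(0\le u\le1).\tag{5}$$
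Since $F_k(x_ku)/R_k=u/\psi(u)$, we have $\psi(u)>u$ for $u<1$. The series $\tau(u):=(1-\psi(u))/(1-u)$ has nonnegative coefficients and is less than $1$ on $[0,1)$. A factorization familiar from queueing theory gives
$$P_k(x_ku)=\frac{\psi(u)-u}{\psi(u)}=\frac{(1-u)(1-\tau(u))}{\psi(u)}.\tag{6}$$
Thus $1/P_k=\psi\,(1-u)^{-1}\sum_{j\ge0}\tau^j$ has nonnegative coefficients and converges for $u<1$. In the variable $x$ it begins $1+x/R_k+(1-\lambda)x^2/R_k^2$, so it is admissible by (4).

**Part 2.** For $x=x_ku\le x_k$ we have $G_{k+1}(x)=d_{k+1}(x)(\psi(u)-u)/\alpha$, and $G_{k+1}=0$ beyond $x_k$. The function $\psi(u)-u$ is convex, positive on $[0,1)$ and zero at $1$. It therefore decreases strictly from $\alpha$.

**Part 3.** By (6), $f_{k+1}(x)$ is $x(1-x/x_k)$ times a positive non-increasing function for $x<x_k$. Hence $x_{k+1}\le x_k/2$. This also gives the second inequality when $\alpha=1$, so assume $\alpha<1$.

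The function $xP_k(x)$ has a strictly convex reciprocal on $(0,x_k)$, and $d_{k+1}$ is non-increasing. It thus suffices to show that the derivative of $xP_k(x)$ at $x=R_k$ is nonpositive. That derivative equals
$$\frac{(\psi(\alpha)-\alpha)^2-\alpha^2(1-\psi'(\alpha))}{\psi(\alpha)^2}.$$
By (5), $0<\psi(\alpha)-\alpha\le\alpha(\lambda+\alpha)(1-\alpha)$. Since $\psi'$ is convex and $\psi'(1^-)\le1$, we also have $1-\psi'(\alpha)\ge(1-\alpha)(1-\lambda)$. Finally, the AM–GM inequality and $\lambda\le1/2$ give
$$(\lambda+\alpha)^2(1-\alpha)\le\tfrac4{27}(1+\lambda)^3\le\tfrac12\le1-\lambda .$$
So the numerator is nonpositive. ∎

### Proof of Theorem 2

Fix an equilibrium and ignore sets of mass zero. At any history, a use-case is *open* if no firm supports it. Otherwise it is *covered*, and its *cap* is the lowest quote among the firms supporting it. Let $z$ be the open mass. For $x>0$, let $Q(x)$ be $z$ plus the covered mass with cap at least $x$.

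We call $(z,Q)$ the *state*. The function $Q$ is a non-increasing, left-continuous step function. A move never raises $Q$, and a move with quote $x$ leaves it unchanged on $(0,x]$.

Put $F_0:=0$ and $R_0:=1$. A state is **$k$-calm** if
$$Q(x)F_k(x)\le zR_k\quad\text{for all }x>0.$$
It is *strictly* $k$-calm if, in addition, the inequality is strict whenever $Q(x)>z$. A move of firm $k$ is **safe** if it leaves a $(k-1)$-calm state. Every move of firm 1 is safe. Define
$$Z_k(x):=\max_{0<c\le x}Q(c)F_{k-1}(c)/R_{k-1}.$$
Since $Q$ jumps only downward, $Z_k$ is continuous and non-decreasing, with $Z_k(0^+)=0$.

Suppose firm $k$ makes a safe move with quote $x>0$, leaves open mass $z^+$, and eventually wins mass $s$. The definitions give
$$Z_k(x)\le z^+\le z,\qquad s\le Q(x)-z^+\le Q(x)P_{k-1}(x).\tag{7}$$
If $s=Q(x)P_{k-1}(x)$, the firm wins every covered use-case whose cap just after its move is at least $x$. We then say that it *sweeps*. An earlier firm with quote at least $x$ wins nothing in that case.

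Let $\Pi_k$ be firm $k$'s equilibrium revenue at the history under consideration, divided by $v_k$. We prove three claims for all histories at which firm $k$ moves, by induction on $k$.

- **(A)** If $0<x\le\bar x_k$ and $Z_k(x)\le z$, then $\Pi_k\ge Q(x)f_k(x)$. If $z>0$, then $\Pi_k\ge zR_k$, with strict inequality when the state is not $k$-calm.
- **(B)** Suppose all caps are below $x_k$. If firm $k$ makes any move with quote $x>0$ and wins mass $s>0$ in the equilibrium continuation, then $s\le Q(x)P_{k-1}(x)$. The inequality is strict if the move is unsafe.
- **(C)** Suppose $z>0$ and the state is $k$-calm. Then firm $k$ moves safely and sweeps, its quote $x$ satisfies $\Pi_k=Q(x)f_k(x)=zR_k$, and all later quotes exceed $x$. If the state is strictly $k$-calm, then $x$ exceeds every cap.

**Proof of (A).** Firm 1 can support everything at a quote just below $x$, which proves the first statement for $k=1$.

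Let $k\ge2$ and $Z:=Z_k(x)\le z$. We may assume $Z>0$, since otherwise $Q\equiv0$. Let $y$ be the smallest maximizer of $QF_{k-1}$ on $(0,x]$. Choose $y'<y$ so close to $y$ that no cap lies in $[y',y)$. Let firm $k$ quote $y'$ and support everything counted in $Q(y)$ except an open mass $Z$.

All caps are now at most $y'$, and $Q(c)F_{k-1}(c)<ZR_{k-1}$ for $c\le y'$. The new state is strictly $(k-1)$-calm. By (C) for $k-1$, the firm keeps its whole scope, whose mass is $Q(y)-Z=Q(y)P_{k-1}(y)$. Letting $y'\uparrow y$ and using Lemma 1(2),
$$\Pi_k\ \ge\ Q(y)f_k(y)=ZR_{k-1}G_k(y)\ \ge\ ZR_{k-1}G_k(x)\ \ge\ Q(x)f_k(x).\tag{8}$$

For the second statement, first suppose $Z_k(x_k)\le z$, which always holds when $k=1$. Then
$$\Pi_k\ge\sup_{x\le x_k}Q(x)f_k(x)=\sup_{x>0}Q(x)F_k(x).$$
This is at least $zR_k$, and is larger if the state is not $k$-calm. Otherwise $Z_k(x)=z$ for some $x<x_k$, and (8) gives
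$$\Pi_k\ge zR_{k-1}G_k(x_k)=zR_k\frac{R_{k-1}}{F_{k-1}(x_k)}>zR_k,$$
because $x_k<x_{k-1}$.

**Proof of (B).** Safe moves are covered by (7), so suppose the move is unsafe. Let $j<k$ be the first follower to move safely. Let $\xi$ be its quote and $(z',Q')$ the state it faces. That state is not $j$-calm. The use-cases won by firm $k$ have cap $x$ at all later times, so $Q'(x)\ge s>0$.

We first show $\Pi_j>z'R_j$. If $z'>0$, this is (A). If $z'=0$, the state left by $j$ has no open mass but has positive mass with cap $x$. It is $(j-1)$-calm only if $j=1$, and then $\Pi_1>0$ by (A).

In particular $\xi>0$. By (7) and (A), firm $j$ sweeps and $\Pi_j=Q'(\xi)f_j(\xi)$. Since firm $k$ wins something, $\xi>x$.

Next we bound $\xi$. From $Q'(\xi)f_j(\xi)>z'R_j$ we get $Q'(\xi)>z'$. So a positive mass was already covered, with cap at least $\xi$, when $j$ moved. Let $i$ be a firm that was the first to support a positive part of this mass. Its quote is at least $\xi$, so $i\ne k$.

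If $j<i<k$, then firm $i$ faced positive open mass and has $\Pi_i>0$ by (A). This is impossible, because $j$ sweeps. Thus $i$ moved before $k$. Caps only fall, so the hypothesis of (B) and Lemma 1(3) give
$$\xi<x_k\le R_{k-1}.$$

Finally, in the state faced by $j$ we have $Z_j(x)\le Z_j(\xi)\le z'$. By (A), $Q'(\xi)f_j(\xi)\ge Q'(x)f_j(x)$. Lemma 1(1) gives $f_j(x)\ge(x/\xi)f_j(\xi)$, so $Q'(\xi)\ge(x/\xi)Q'(x)$. Therefore
$$
s\le Q'(x)-Q'(\xi)\le Q(x)\Big(1-\frac x\xi\Big)<Q(x)\Big(1-\frac{x}{R_{k-1}}\Big)\le Q(x)P_{k-1}(x),
$$
where the last step uses $F_{k-1}(x)\le x$.

**Proof of (C).** Calmness at $x_k$ gives $Q(x_k)=z$, so all caps are below $x_k$. By (A), (B) and calmness,
$$0<zR_k\le\Pi_k\le Q(x)f_k(x)\le Q(x)F_k(x)\le zR_k .$$
Equality holds from $zR_k$ onward. By (B), the move is safe and the firm sweeps.

If $k\ge2$, equality in (7) gives $z^+=Q(x)F_{k-1}(x)/R_{k-1}>0$, so (C) applies to firm $k-1$. That firm sweeps while firm $k$ wins something. Its quote therefore exceeds $x$, and so do all later quotes. If the state is strictly $k$-calm, the equality $Q(x)F_k(x)=zR_k$ forces $Q(x)=z$, so $x$ exceeds every cap. This completes the induction.

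**The equilibrium path.** The initial state is $n$-calm, so (C) applies to each firm in turn. Each quote exceeds all earlier quotes. Hence $Q(x)=z$ and $f_k(x)=R_k$, which gives $x=x_k$. The firm wins mass $zs_k$ and leaves $z(1-s_k)$ open.

Quotes at least double by Lemma 1(3). By Lemma 1(2), $z_{k-1}R_{k-1}=z_kF_{k-1}(x_k)>z_kR_k$. ∎

### Proof of Corollary 1

Part 1 follows from Theorem 2, compactness of the set of plays, and the closed graph of $\Gamma_n$.

Part 2 is immediate for $n=1$. For $n\ge2$, let the first mover support a fraction $s_n$ of each task at price $v_nx$, where $x<x_n$. The followers face caps $v_nxw_t/V_{nt}\le x$ and open mass $F_{n-1}(x_n)/R_{n-1}$. Claims (A)–(C) hold starting from any finite collection of caps, and this state is strictly $(n-1)$-calm. By (C), the first mover keeps its whole scope. Letting $x\uparrow x_n$ gives the bound. ∎

### Proof of Theorem 3

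Let $\rho_k:=R_k/R_{k-1}$ and $\Theta_k(y):=P_k(R_ky)$. Lemma 1 gives $R_k\le x_k=O(2^{-k})$. The $v_k$ are bounded because $V_{kt}\le1$, so the $d_k$ are uniformly Lipschitz on a fixed interval starting at zero. In particular, $\lambda_k=\rho_k+O(2^{-k})$.

**Step 1: bounding the ratios.** Let $y=x_{k+1}/R_k\le1$, $\lambda=\lambda_k$ and $\sigma=(1-\lambda)y/2$. By (5),
$$\varphi_k(R_ky)\le1+\lambda y+\alpha(1-\alpha-\lambda)y^2\le1+\lambda y+\sigma^2=y+(1-\sigma)^2 .$$
Since $\rho_{k+1}\le y\Theta_k(y)=y\,(1-y/\varphi_k(R_ky))$, we obtain
$$
\frac1{\rho_{k+1}}\ \ge\ \frac{1-\lambda}{2\sigma}+\frac1{(1-\sigma)^2}\ \ge\ \frac{1-\lambda}{2\sigma}+\frac{16+128\sigma}{27}\ \ge\ \frac{16}{27}+16\sqrt{\frac{1-\lambda}{27}} .
$$
The middle step uses the tangent to $(1-\sigma)^{-2}$ at $\sigma=1/4$. With (4), this gives $\rho_{k+1}<0.3393$. Hence $\lambda_k\le0.34$ for large $k$, and a second application gives $\rho_k<0.324$ for large $k$.

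**Step 2: locating the maximizer.** Lemma 1(1) implies $0\le f_k'\le1$ on $[0,x_k)$. So $|P_k'|\le1/R_k$ there, and $|\Theta_k'|\le1$ on $[0,0.9]$.

On this interval $\Theta_k(y)=1-yH_k(y)$, where $H_k(y):=d_k(R_ky)P_{k-1}(R_ky)$. We have $H_k(0)=1$ and, for large $k$, $|H_k'|\le\rho_k+O(2^{-k})\le0.325$. Hence
$$(y\Theta_k)'\le1-2y+0.975y^2,$$
which is negative at $y=0.9$. As in Lemma 1(3), it follows that $x_{k+1}\le0.9R_k$.

For large $k$, the functions $\Theta_k:[0,0.9]\to[0,1]$ therefore satisfy
$$|\Theta_k'|\le1,\qquad|\Theta_k(y)-1+y|\le y^2,\qquad0<\rho_k\le0.325,\tag{9}$$
and (1) becomes, uniformly in $y$,
$$
\rho_{k+1}=\max_{0\le y\le0.9}y\Theta_k(y)+O(2^{-k}),\qquad
\Theta_{k+1}(y)=1-y\Theta_k(\rho_{k+1}y)+O(2^{-k})y^2.\tag{10}
$$

**Step 3: contraction.** Take any two sequences $(\Theta_k,\rho_k)$ and $(\tilde\Theta_k,\tilde\rho_k)$ that satisfy (9) and (10) for large $k$. Let
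$$E_k:=\sup_{0<y\le0.9}|\Theta_k(y)-\tilde\Theta_k(y)|/y^2\le2.$$
The two parts of (10) give
$$
|\rho_{k+1}-\tilde\rho_{k+1}|\le0.9^3E_k+O(2^{-k}),
$$
$$
E_{k+1}\le0.9\,(0.325)^2E_k+|\rho_{k+1}-\tilde\rho_{k+1}|+O(2^{-k})\le0.83E_k+O(2^{-k}).
$$
Both differences are therefore $O(0.83^k)$.

Apply this to our sequence and its shift by one index. Then $\Theta_k$ converges uniformly to a function $\Theta$, and $\rho_k=q+O(0.83^k)$ for some $q\le0.325$. Since $\Theta_k(y)\ge1-y$, we have $q\ge1/4$. The limit satisfies $\Theta(y)=1-y\Theta(qy)$. Iterating this identity gives $\Theta=\theta_q$, and (10) then gives (2).

Any solution $\tilde q\in(0,0.325]$ of (2) yields a constant sequence $(\theta_{\tilde q},\tilde q)$ satisfying (10). It also satisfies (9), because the series for $\theta_{\tilde q}$ and its derivative alternate with decreasing terms on $[0,0.9]$. The contraction forces $\tilde q=q$. So the solution is unique and does not depend on the market.

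**Step 4: the limits.** The product $\prod_k(\rho_k/q)$ converges to a positive number, so $R_k\sim Cq^k$. The alternating series bound gives $(y\theta_q)''\le-2+6qy<0$ on $[0,0.9]$, so $y^*$ is unique.

The point $x_{k+1}/R_k$ maximizes $y\,d_{k+1}(R_ky)\Theta_k(y)$, which converges uniformly to $y\theta_q(y)$. Hence $x_{k+1}/R_k\to y^*>0$ and $s_{k+1}=\Theta_k(x_{k+1}/R_k)\to s^*$. The two remaining limits follow. ∎

### Proof of Theorem 4

The existence argument is unchanged when staying out is added as an isolated action. Treat staying out as a move that supports nothing, and assign it $\Pi_k=\gamma$. Profit is then $\Pi_k-\gamma$, and $\Pi_k\ge\gamma$ at every history. All firms share one function $r=r_k$.

We check that the induction in Theorem 2 still works with (A) unchanged, with (B) restricted to moves earning $r(x)s>\gamma$, and with (C) restricted to states with $zR_k>\gamma$.

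- **For (A).** The first inequality in (8) is automatic if $Q(y)f_k(y)\le\gamma$. Otherwise $ZR_{k-1}>\gamma$, because $G_k<1$, and the restricted form of (C) applies.

- **For (B).** We must show that firm $j$ enters. If it stayed out, the state $(z',Q')$ would itself be $(j-1)$-calm. Then $Z_j(x)\le z'$ and $s\le Q'(x)-z'\le Q'(x)P_{j-1}(x)$. By (A), $\Pi_j\ge r(x)s>\gamma$, a contradiction. Firm $i$ supports something, so it also enters. The rest of the proof is unchanged.

- **For (C).** Here $\Pi_k\ge zR_k>\gamma$, so the firm enters and the restricted form of (B) applies. For $k\ge2$, the next state has $z^+R_{k-1}=Q(x)F_{k-1}(x)>zR_k>\gamma$, as required.

The sequence $R_k$ is strictly decreasing by Lemma 1(2). Suppose firm $k>m(\gamma)$ faces an empty market. If some move earned more than $\gamma$, then (B) would bound its revenue by $R_k\le\gamma$. So no move is strictly profitable, and staying out is optimal.

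We can thus modify any equilibrium so that each such firm stays out when all its predecessors have stayed out. Conversely, these firms must stay out on any path without zero-profit entry. The remaining firms face an empty market, and (C) gives the outcome of Theorem 2, in which each earns more than $\gamma$. The estimate for $m(\gamma)$ follows from $R_k\sim Cq^k$. ∎

## B Extensions to capability levels and charged retries

**Capability levels.** Suppose that use-cases are ordered by difficulty and that each scope must be an initial interval. A firm then chooses only a price and how capable a model to release. Theorems 2–4 remain valid. Existence follows as before, because cell masses are continuous in the thresholds.

The only scopes that the proofs construct are full scope and the scope used in (8). The latter can be replaced by the interval that leaves the hardest mass $Z$ open. The extra use-cases in this interval have caps below $y'$, so supporting them changes neither caps nor winners.

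**Charged retries.** Our revenue function, like that of Mahmood (2024), does not multiply demand by the number of prompting rounds. Under Assumption 1, doing so multiplies firm $k$'s revenue on task $t$ by $1/(v_kw_t)$. The factor $1/w_t$ can be absorbed into the task weights, and the factor $1/v_k$ does not affect firm $k$'s choices. The prices $v_kx_k$ and fractions $s_k$ in Theorem 2 are therefore unchanged, with mass measured in the new weights.
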